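\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\what}{\widehat{\mathbf{w}}}
\newcommand{\wtil}{\widetilde{\mathbf{w}}}
\newcommand{\reg}{\operatorname{regret}}

\title{A Reweighting Proof of the Regret Bound for\\
Linear Posterior Sampling with Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that uses linear posterior sampling may have access only to inaccurate versions of the contexts that determine its rewards. Ramesh, Rauber, Conserva, and Schmidhuber bounded the regret of such an agent with high probability. The main obstacle in bounds of this kind is a term that involves the uncertainty about the best arm, which the agent need not play. We remove this term by multiplying the basic regret inequality by a weight that takes two values. The multiplication is valid because regret is nonnegative, and it gives the unwanted term a negative drift. The result is a short, self-contained proof of both rates in their theorem for the unmodified algorithm. It needs no saturated arms, no comparison with an optimistic sample, and no passage between expected and realized uncertainties.
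\end{abstract}

\section{Introduction}
\label{sec:intro}

In a linear contextual bandit problem, an agent repeatedly selects one of $K$ arms, each described by a context in $\mathbb{R}^d$. The expected reward is an unknown linear function of the selected context. Linear posterior sampling, also called linear Thompson sampling, perturbs a least squares estimate of this function with Gaussian noise and acts greedily on the result.

Contexts that are learned from data are rarely exact. For this reason, \citet{ramesh2020} studied an agent that observes each context up to an error of norm $\epsilon$. Their Theorem 1 states that, with high probability, the regret after $T$ steps is at most the smaller of $\widetilde O(d^{3/2}\sqrt T+\epsilon d^{3/2}T)$ and $\widetilde O(d\sqrt{T\log K}+\epsilon d\sqrt{\log K}\,T)$.

It is easy to bound the regret of one step by the uncertainty about the played arm plus the uncertainty about the best arm. However, only the first of these has a sum that is easy to control. Existing analyses avoid the second in two main ways.

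The first way is due to \citet{agrawal2013} and is followed by \citet{ramesh2020}. It classifies arms as \emph{saturated} or \emph{unsaturated}, shows that an unsaturated arm is played with constant probability, and compares the played arm with the least uncertain unsaturated arm.

The second way is due to \citet{abeille2017}. It compares the actual sample with a sample conditioned on being \emph{optimistic}. \citet{janz2024} turned this comparison into a general theorem, of which \citet{hwang2026} give a version for finitely many arms. The most concise variant that we know is that of \citet[Theorem 2]{lee2024}, who replace the conditioning by Markov's inequality for an auxiliary variable. In the generalized linear setting, \citet{perneczky2026} combine optimism with the inequalities of Cantelli and Poincar\'e instead. Both ways start from a lower bound on the conditional probability of optimism. They convert it into a bound involving the conditional expectation of the uncertainty about the played arm, and then use martingale concentration to return to realized quantities.

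Our approach keeps the easy bound. We multiply it by a weight that equals a large constant when the perturbation of the best arm is large, and equals one otherwise. This can only increase the regret. The term of the played arm grows by at most a constant factor, while the term of the best arm acquires a negative conditional mean. The two uncertainties never have to be compared.

The closest work in spirit is that of \citet{kitamura2026}, who obtain a short analysis by changing the algorithm: they replace the perturbation by its absolute value, which makes the agent optimistic in expectation. A related condition was introduced by \citet{hamidi2020}. Our weight has a similar effect but appears only in the analysis. The event on which it is large is the one that \citet{agrawal2013} use to establish optimism. The least squares estimates that we need are due to \citet{abbasi2011} and \citet{zanette2020}, and we include their proofs. Only the reweighting argument is claimed as new.

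Section~\ref{sec:method} fixes the model and the algorithm. Section~\ref{sec:theory} proves the regret bound and examines the role of the sampling variance. Section~\ref{sec:conclusion} lists what has been simplified.

\section{Methodology}
\label{sec:method}

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$, and $\|\bv\|_{\mathbf A}=\sqrt{\bv^\top\mathbf A\bv}$. The notation $\widetilde O$ hides polylogarithmic factors in $T$, $d$, and $1/\delta$, and treats the noise level $\sigma$ as a constant.

At step $t$, each arm $k\in[K]$ has a true context $\bx^*_{t,k}\in\mathbb R^d$ and an observed context $\bx_{t,k}\in\mathbb R^d$. Both may depend arbitrarily on the past. The agent sees the observed contexts, plays an arm $A_t$, and receives the reward $R_t=\bw\cdot\bx^*_{t,A_t}+\eta_t$, where $\bw$ is fixed and unknown. We abbreviate $\bx_t=\bx_{t,A_t}$. As in \citet{ramesh2020}, for all $t$ and $k$,
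\[
\|\bw\|\le1,\qquad \|\bx_{t,k}\|\le1,\qquad \|\bx^*_{t,k}\|\le1,\qquad \|\bx_{t,k}-\bx^*_{t,k}\|\le\epsilon,
\]
and the noise is conditionally $\sigma$-sub-Gaussian:
\begin{equation}
\label{eq:noise}
\E\left[e^{a\eta_t}\mid \bx_1,\eta_1,\dots,\bx_{t-1},\eta_{t-1},\bx_t\right]\le e^{a^2\sigma^2/2}\qquad\text{for all }a\in\mathbb R.
\end{equation}
Their assumption that the measurement errors are independent will not be needed. The regret of step $t$ is measured with the true contexts:
\[
\reg_t=\max_{k}\,\bw\cdot\bx^*_{t,k}-\bw\cdot\bx^*_{t,A_t}.
\]

\subsection{Linear posterior sampling}

For a confidence parameter $\delta\in(0,1)$, the algorithm of \citet{ramesh2020} uses
\[
\bB_t=\bI_d+\sum_{i<t}\bx_i\bx_i^\top,\qquad
\what_t=\bB_t^{-1}\sum_{i<t}R_i\bx_i,
\]
and the nondecreasing scale
\[
\nu_t=3\sigma\sqrt{d\log(t/\delta)}+\epsilon\sqrt{td\log(1+t/d)}.
\]
Let $\F_t$ be generated by everything that happened before step $t$, together with the contexts of step $t$. The agent draws $\bZ_t\sim\mathcal N(\mathbf 0,\bI_d)$ independently of $\F_t$, forms
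\[
\wtil_t=\what_t+\nu_t\bB_t^{-1/2}\bZ_t,
\]
and plays an arm that maximizes $\wtil_t\cdot\bx_{t,k}$. Ties are broken uniformly at random.

\section{Theoretical analysis}
\label{sec:theory}

This section proves the regret bound. Appendix~\ref{app:ls} proves the two standard facts about least squares that are used (Lemmas~\ref{lem:conf} and~\ref{lem:pot}). Both hold for every rule of selecting arms, so everything that concerns posterior sampling is contained in this section.

\subsection{Preliminaries}

Write $\bB_t^{-1/2}\bx_{t,k}=s_{t,k}\bu_{t,k}$, where $s_{t,k}=\|\bx_{t,k}\|_{\bB_t^{-1}}\in[0,1]$ is the uncertainty about arm $k$ and $\bu_{t,k}$ is a unit vector (a fixed one if $s_{t,k}=0$). Then $N_{t,k}=\bZ_t\cdot\bu_{t,k}$ is standard normal given $\F_t$, and
\begin{equation}
\label{eq:score}
\wtil_t\cdot\bx_{t,k}=\what_t\cdot\bx_{t,k}+\nu_ts_{t,k}N_{t,k}.
\end{equation}

Only two arms enter the proof. We write $\bx_t,s_t,N_t$ for the quantities of the played arm, and $\bx_t^\circ,s_t^\circ,N_t^\circ$ for those of the first arm that maximizes $\bw\cdot\bx_{t,k}$. The latter arm is determined by $\F_t$, so $N_t^\circ$ is standard normal given $\F_t$. Since $|\bw\cdot(\bx_{t,k}-\bx^*_{t,k})|\le\epsilon$ for every $k$, the gap $\Delta_t=\bw\cdot(\bx_t^\circ-\bx_t)$ satisfies
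\begin{equation}
\label{eq:gap}
\Delta_t\ge0\qquad\text{and}\qquad \reg_t\le\Delta_t+2\epsilon.
\end{equation}

Let $L=\log(3/\delta)$ and $m=\min\{d,\log(2K)\}$. We use Chernoff's argument in the following form. If each $Y_t$ is $\F_{t+1}$-measurable, then
\begin{equation}
\label{eq:chernoff}
\E\left[e^{Y_t}\mid\F_t\right]\le1\ \text{ for }2\le t\le T
\quad\Longrightarrow\quad
P\Big(\sum_{t=2}^TY_t>L\Big)\le\frac\delta3.
\end{equation}
Indeed, $\E\exp(\sum_tY_t)\le1$ by the tower property, and Markov's inequality applies.

\subsection{Regret under measurement error}

\begin{theorem}[Explicit form of Theorem 1 of \citealp{ramesh2020}]
\label{th:main}
Suppose that $\nu_2>0$, and let $\rho\ge1+1/\nu_2$. There are $C,\lambda>0$ that depend only on $\rho$ such that, for every $T\ge2$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\sum_{t=1}^T\reg_t\le 2+2\epsilon T+C\nu_T\sqrt{2d\log(T+1)}\left(\rho\sqrt T+2\sqrt{mT+L}\right)+\frac{\nu_TL}{\lambda}.
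\end{equation}
In particular, for every fixed $\sigma>0$ and uniformly in $\epsilon\ge0$, with probability at least $1-\delta$ the cumulative regret is at most the smaller of
\[
\widetilde O\left(d^{3/2}\sqrt T+\epsilon d^{3/2}T\right)
\qquad\text{and}\qquad
\widetilde O\left(d\sqrt{T\log K}+\epsilon d\sqrt{\log K}\,T\right).
\]
\end{theorem}

\noindent\textit{Proof outline.}
The selection rule bounds $\Delta_t$ by one term for each of the two arms. We reweight this inequality so that the term of the best arm has negative drift, and then sum over time.

\begin{proof}
\textit{The basic inequality.}
By Lemma~\ref{lem:conf}, with probability at least $1-\delta/3$ we have $\|\what_t-\bw\|_{\bB_t}\le1+\nu_t\le\rho\nu_t$ for all $t\ge2$. Call this event $E$. On $E$, the Cauchy--Schwarz inequality gives $|(\what_t-\bw)\cdot\bx_{t,k}|\le\rho\nu_ts_{t,k}$ for every $k$. By Eq.~\eqref{eq:score}, the inequality $\wtil_t\cdot\bx_t^\circ\le\wtil_t\cdot\bx_t$ therefore implies
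\begin{equation}
\label{eq:basic}
\Delta_t\le\nu_ts_t(\rho+N_t)+\nu_ts_t^\circ(\rho-N_t^\circ).
\end{equation}

\textit{The weight.}
Let $N$ be standard normal, and define
\[
C=1+\frac{2\rho}{\E(N-\rho)^+},\qquad
q(z)=\begin{cases}1&\text{if }z\le\rho,\\ C&\text{if }z>\rho,\end{cases}\qquad
\psi(z)=q(z)(\rho-z).
\]
Multiply Eq.~\eqref{eq:basic} by $q(N_t^\circ)\in[1,C]$. Because $\Delta_t\ge0$, on $E$ and for $2\le t\le T$,
\begin{equation}
\label{eq:weighted}
\Delta_t\le q(N_t^\circ)\Delta_t\le C\nu_Ts_t\big(\rho+|N_t|\big)+\nu_ts_t^\circ\,\psi(N_t^\circ).
\end{equation}
The choice of $C$ gives $\E\psi(N)=\rho-(C-1)\E(N-\rho)^+=-\rho$. Since $\psi$ grows at most linearly, $a\mapsto\E e^{a\psi(N)}$ is finite and differentiable. At zero it has value $1$ and derivative $-\rho<0$. Hence there is a $\lambda>0$, depending only on $\rho$, such that
\begin{equation}
\label{eq:drift}
\E e^{a\psi(N)}\le1\qquad\text{for all }a\in[0,\lambda].
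\end{equation}

\textit{The sum.}
We apply Eq.~\eqref{eq:chernoff} twice, without conditioning on $E$. First, the coefficient $\lambda\nu_ts_t^\circ/\nu_T$ is $\F_t$-measurable and lies in $[0,\lambda]$. By Eq.~\eqref{eq:drift}, we may take $Y_t=\lambda\nu_ts_t^\circ\psi(N_t^\circ)/\nu_T$. Second, $e^{N_t^2/4}$ is bounded by both $e^{\|\bZ_t\|^2/4}$ and $\sum_ke^{N_{t,k}^2/4}$. Since $\E e^{N^2/4}=\sqrt2$, its conditional mean is at most $\min\{2^{d/2},\sqrt2K\}\le e^m$, so we may take $Y_t=N_t^2/4-m$. Thus, with probability at least $1-\delta$, the event $E$ holds together with
\[
\sum_{t=2}^T\nu_ts_t^\circ\,\psi(N_t^\circ)\le\frac{\nu_TL}\lambda
\qquad\text{and}\qquad
\sum_{t=2}^TN_t^2\le4(mT+L).
\]
In that case, summing Eq.~\eqref{eq:weighted} and using the Cauchy--Schwarz inequality yields
\[
\sum_{t=2}^T\Delta_t\le C\nu_T\Big(\sum_{t=2}^Ts_t^2\Big)^{1/2}\left(\rho\sqrt T+2\sqrt{mT+L}\right)+\frac{\nu_TL}\lambda.
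\]
Lemma~\ref{lem:pot} states that $\sum_{t\le T}s_t^2\le2d\log(T+1)$. Together with Eq.~\eqref{eq:gap} and $\reg_1\le2$, this proves Eq.~\eqref{eq:main}.

For the rates, note that $\nu_2\ge3\sigma\sqrt{\log2}\ge2\sigma$, so we may take $\rho=1+1/(2\sigma)$. Since $\nu_T=\widetilde O(\sqrt d+\epsilon\sqrt{dT})$, the bound in Eq.~\eqref{eq:main} is $\widetilde O\big(\sqrt m\,(d\sqrt T+\epsilon dT)\big)$. The first rate follows from $m\le d$. The second follows from $m\le2\log K$ when $K\ge2$, and there is no regret when $K=1$.
\end{proof}

The step from a negative mean to a bound on the sum through Eq.~\eqref{eq:drift} is the classical argument behind Lundberg's inequality in ruin theory.

\subsection{The sampling variance}

\textbf{Dependence on the noise level.}
If $\nu_2\ge1$, we may take $\rho=2$, and the constants in Eq.~\eqref{eq:main} are absolute. This covers the regime of the proof of \citet[Appendix A.3]{ramesh2020}, which uses that $\nu_t$ is at least a confidence radius that is itself at least one. Theorem~\ref{th:main} also covers every smaller $\sigma>0$.

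Their assumptions nominally allow $\sigma=0$, but the rates can hold only if $\sigma$ is read as a positive constant. To see this, let $d=K=2$ and $\bw=(3/5,4/5)$, let the contexts be the standard basis vectors, and let there be no noise and no measurement error. This instance satisfies the assumptions for all $\sigma,\epsilon\ge0$. By symmetry, $A_1=1$ with probability $1/2$. From then on, as long as only arm $1$ has been played, its estimated reward is at least $3/10$, while that of arm $2$ is zero. If $\sigma=\epsilon=0$, the algorithm is greedy, so its regret is $T/5$ with probability $1/2$. For fixed $T$ and $\delta$, the probability of this outcome also tends to $1/2$ as $\sigma,\epsilon\to0$. Therefore, for $\delta<1/2$, the rates fail at $\sigma=0$, and their constants cannot be uniform as $\sigma\to0$.

\medskip\noindent
\textbf{A smaller scale.}
The proof of Eq.~\eqref{eq:main} uses only that $\nu_t$ is nondecreasing and satisfies Lemma~\ref{lem:conf}. By Eq.~\eqref{eq:radius} below, both properties also hold for the scale $3\sigma\sqrt{d\log(t/\delta)}+\epsilon\sqrt t$. With this scale, the terms that involve $\epsilon$ improve to $\epsilon dT$ and $\epsilon\sqrt{d\log K}\,T$. This is the saving of $\sqrt d$ that \citet{zanette2020} obtain from their projection bound.

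\section{Conclusion}
\label{sec:conclusion}

We derived the regret bound of \citet{ramesh2020} from one weighted inequality. Equation~\eqref{eq:weighted} and the identity $\E\psi(N)=-\rho$ replace their three lemmas on the probability of optimism, the probability of playing an unsaturated arm, and the expected regret of one step. They also replace the comparison with optimistic samples in later analyses.

Anti-concentration is still needed, but only through the fact that $\E(N-\rho)^+>0$. Because Eq.~\eqref{eq:weighted} already involves the realized uncertainty $s_t$, no conditional expectation of the regret or of $s_t$ is ever taken. The two applications of Eq.~\eqref{eq:chernoff} are valid whether or not the estimate is accurate, so no process has to be truncated to a good event. The two rates differ only in the bound used for one exponential moment.

\section*{Appendix}
\appendix

\section{Least squares with measurement error}
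\label{app:ls}

The arguments in this appendix are known, and are included to make the proof self-contained. The Gaussian mixture in Lemma~\ref{lem:conf} and the determinant argument in Lemma~\ref{lem:pot} follow \citet{abbasi2011}. The bound on the bias is the projection bound of \citet{zanette2020}.

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $c>0$ with probability at most $1/c$. We also use that the eigenvalues of $\bB_t$ lie in $[1,t]$, so that $\det\bB_t\le t^d$.

\subsection{Estimation error}

\begin{lemma}[Confidence ellipsoid]
\label{lem:conf}
With probability at least $1-\delta/3$, for all $t\ge2$,
\begin{equation}
\label{eq:radius}
\|\what_t-\bw\|_{\bB_t}\le1+\epsilon\sqrt t+3\sigma\sqrt{d\log(t/\delta)}\le1+\nu_t.
\end{equation}
\end{lemma}

\begin{proof}
Write $R_i=\bw\cdot\bx_i+\beta_i+\eta_i$, where $\beta_i=\bw\cdot(\bx^*_{i,A_i}-\bx_i)$ satisfies $|\beta_i|\le\epsilon$. Then
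\[
\bB_t(\what_t-\bw)=\zeta_t+\xi_t,\qquad
\zeta_t=-\bw+\sum_{i<t}\beta_i\bx_i,\qquad
\xi_t=\sum_{i<t}\eta_i\bx_i,
\]
so $\|\what_t-\bw\|_{\bB_t}\le\|\zeta_t\|_{\bB_t^{-1}}+\|\xi_t\|_{\bB_t^{-1}}$.

Since $\|\bv\|_{\bB_t}^2=\|\bv\|^2+\sum_{i<t}(\bv\cdot\bx_i)^2$, the Cauchy--Schwarz inequality gives, for every $\bv$,
\[
\bv\cdot\zeta_t\le\|\bv\|+\epsilon\sum_{i<t}|\bv\cdot\bx_i|\le(1+\epsilon\sqrt t)\,\|\bv\|_{\bB_t}.
\]
Taking $\bv=\bB_t^{-1}\zeta_t$ shows that $\|\zeta_t\|_{\bB_t^{-1}}\le1+\epsilon\sqrt t$.

If $\sigma=0$, then $\xi_t=0$ almost surely. Otherwise, by Eq.~\eqref{eq:noise}, for each fixed $\bv$ the process $\exp\big(\bv\cdot\xi_t/\sigma-\frac12\sum_{i<t}(\bv\cdot\bx_i)^2\big)$ is a nonnegative supermartingale that starts at $1$. So is its average over $\bv\sim\mathcal N(\mathbf 0,\bI_d)$, which equals
\[
\frac1{(2\pi)^{d/2}}\int\exp\Big(\frac{\bv\cdot\xi_t}\sigma-\frac12\|\bv\|_{\bB_t}^2\Big)\,d\bv
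=\frac1{\sqrt{\det\bB_t}}\exp\bigg(\frac{\|\xi_t\|^2_{\bB_t^{-1}}}{2\sigma^2}\bigg).
\]
By Ville's inequality, with probability at least $1-\delta/3$ this average never exceeds $3/\delta$. In that case, for all $t\ge2$,
\[
\|\xi_t\|_{\bB_t^{-1}}^2\le\sigma^2\big(d\log t+2\log(3/\delta)\big)\le9\sigma^2d\log(t/\delta),
\]
where the last step uses $3\le t^2$. This proves the first inequality in Eq.~\eqref{eq:radius}. The second holds because $d\log(1+t/d)\ge\log(1+t)\ge1$ for $t\ge2$.
\end{proof}

\subsection{Uncertainty about the played arms}

\begin{lemma}[Elliptical potential]
\label{lem:pot}
For every sequence of played arms, $\sum_{t=1}^Ts_t^2\le2d\log(T+1)$.
\end{lemma}

\begin{proof}
The update $\bB_{t+1}=\bB_t+\bx_t\bx_t^\top$ multiplies the determinant by $1+s_t^2$. Since $z\le2\log(1+z)$ for $z\in[0,1]$,
\[
\sum_{t=1}^Ts_t^2\le2\sum_{t=1}^T\log(1+s_t^2)=2\log\det\bB_{T+1}\le2d\log(T+1).\qedhere
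\]
\end{proof}

\end{document}
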